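# Over-relaxed Self-adaptive Step Sizes Can Be Unbounded and Destroy Strong Convergence in Quadratic Split Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the self-adaptive step sizes used for split variational inclusion problems stay bounded, and whether convergence depends on this. We study the basic iteration, without anchoring or inertia, with a constant relaxation parameter $\varphi\in(0,2)$. Its steps are bounded on every consistent linear equation if and only if $\varphi\ge1$. When both resolvents are linear and self-adjoint, bounded steps imply strong convergence. Our main result gives, for every $\varphi\in(1,2)$, a split minimization problem with two continuous convex quadratic functions and a unique solution, together with a starting point, for which the steps exceed any prescribed sequence and the iterates converge only weakly. We also show that the steps of the anchored inertial Mann-type algorithm of Tan, Qin and Yao can be unbounded.

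**Keywords** Split variational inclusion problem · Split minimization problem · Self-adaptive step size · Strong convergence · Counterexample

**Mathematics Subject Classification** 47J25 · 47H05 · 65J15 · 90C25

## 1 Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $F_i$ be a maximal monotone operator on $\mathscr H_i$. The split variational inclusion problem [1,2] is to

$$\text{find } x^*\in\mathscr H_1\quad\text{such that}\quad 0\in F_1(x^*)\ \text{ and }\ 0\in F_2(Ax^*). \tag{SVIP}$$

We write $\Omega$ for its solution set, fix $\lambda>0$, and put $J_{\lambda F}=(I+\lambda F)^{-1}$. Byrne et al. [2] solved (SVIP) by a resolvent iteration with a fixed step in $(0,2/\|A\|^2)$. The step size rule of López et al. [3] removes the need to know $\|A\|$ and leads to

$$r_n=(I-J_{\lambda F_2})Ax_n,\qquad \gamma_n=\frac{\varphi\|r_n\|^2}{\|A^*r_n\|^2},\qquad x_{n+1}=J_{\lambda F_1}(x_n-\gamma_nA^*r_n), \tag{1.1}$$

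where $\varphi\in(0,2)$, and $\gamma_n=0$ if $A^*r_n=0$. Tan, Qin and Yao [4, Algorithms 3.3 and 3.4] obtained strong convergence by combining this step with inertia and an anchoring term of Mann or viscosity type. Their experiments use $\varphi=1.5$.

Lemma 3.4 of [4] asserts that the steps are bounded. The estimate in its proof, however, is the lower bound $\gamma_n\ge\varphi/\|A\|^2$ for nonzero steps. This raises our question: *are the self-adaptive steps bounded, and does convergence depend on it?*

The question is of particular interest for $F_i=A_i^*A_i$, the form used in [4, Example 5.1]. More generally, we call (SVIP) *quadratic* if both resolvents are linear and self-adjoint. The known results suggest that such problems need no anchor. With a fixed step, the iterates converge in norm by the theorem of Baillon, Bruck and Reich [5]. That theorem has been extended to variable and adaptive relaxations of one linear operator [6,7]. Sakai [8] proved norm convergence for quasi-periodic products of orthogonal projections.

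The counterexamples of Güler [9], Hundal [10] and Bùi et al. [11] use nonlinear operators. The closest examples with self-adjoint linear operators are those of Paszkiewicz [12], Kopecká and Müller [13], and Kopecká and Paszkiewicz [14]. They apply at least three projections in an externally chosen order that is not quasi-periodic. In contrast, (1.1) is autonomous and uses both resolvents at every step.

Concerning the steps themselves, Akaike [15] and Haycroft et al. [16] studied the dynamics of exact and relaxed steepest descent for positive definite matrices, where boundedness is automatic. Orabona and D'Orazio [17] studied the blow-up of Polyak steps when the optimal value is underestimated. All our problems are consistent.

We prove the following results.

1. The steps of (1.1) are bounded for all consistent linear equations and all starting points exactly when $\varphi\ge1$ (Theorem 3.1). For $\varphi>1$, one hyperplane constraint already permits arbitrarily fast growth (Corollary 4.1).
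2. On quadratic problems, (1.1) converges in norm whenever its steps are bounded or nondecreasing (Theorem 3.2).
3. For every $\varphi\in(1,2)$, there is a quadratic problem with bounded $F_1,F_2$ on which (1.1) has an orbit that does not converge in norm (Theorem 3.3).

The third statement is our main result. Its proof shows how to realize a suitably ordered trajectory exactly as a component of an orbit of (1.1).

Section 2 contains two elementary lemmas, and Sect. 3 proves the three theorems. Section 4 treats split feasibility and split minimization problems, and includes a counterexample to [4, Lemma 3.4] as stated. Section 5 lists what remains open.

## 2 Preliminaries

A *positive* operator is bounded, linear, self-adjoint and positive semidefinite. We write $P_C$ and $N_C$ for the projection onto, and the normal cone of, a closed convex set $C$. Weak convergence is denoted by $\rightharpoonup$, and $\{e_n\}_{n\ge1}$ is the standard basis of $\ell^2$.

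**Lemma 2.1** *Let $F$ be positive on a Hilbert space $W$, let $V$ be a closed subspace, and put $R=(I+P_VFP_V)^{-1}P_V$. Then $0\le R\le I$, and the following hold for $w\in W$, $v\in V$ and integers $t\ge1$.*

(1) *$Rw\in V$, $\;w-(I+F)Rw\in V^\perp$, and $\|w\|^2-\|Rw\|^2=\|w-Rw\|^2+2\langle FRw,Rw\rangle$.*

(2) *$\|R^tv-v\|^2\le t\langle Fv,v\rangle$.*

(3) *$\langle FR^tw,R^tw\rangle\le\|w\|^2/(2t)$.*

*Proof* The inclusions in (1) follow from the definition. They give $\langle w-Rw,Rw\rangle=\langle FRw,Rw\rangle$, and hence the identity. For the other statements, apply the spectral theorem to $P_VF|_V$, using $(1-(1+s)^{-t})^2\le ts$ and $s(1+s)^{-2t}\le1/(2t)$ for $s\ge0$. □

For a quadratic problem, the operators
$$E=I-J_{\lambda F_1},\qquad T=A^*(I-J_{\lambda F_2})A$$
are positive, and $\Omega=\ker E\cap\ker T$. The *capped* iteration is (1.1) with the step replaced by its minimum with a fixed $\bar\gamma>0$. In that case $\gamma_n$ denotes the step actually taken.

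**Lemma 2.2** *Let $\{x_n\}$ be generated by (1.1), capped or not, for a quadratic problem. Put $v_n=x_n-\gamma_nTx_n$. Then $\|x_n\|$ is nonincreasing, $x_n\rightharpoonup P_\Omega x_1$, and*
$$\sum_n\big[(1+\gamma_n)\langle Tx_n,x_n\rangle+\langle Ev_n,v_n\rangle+\langle Ex_n,x_n\rangle\big]<\infty. \tag{2.1}$$

*Proof* Both resolvents lie between $0$ and $I$. Hence $\gamma_n\|Tx_n\|^2\le\varphi\|r_n\|^2\le\varphi\langle Tx_n,x_n\rangle$ and $I-J_{\lambda F_1}^2\ge E$. It follows that
$$\|x_n\|^2-\|x_{n+1}\|^2\ge(2-\varphi)\gamma_n\langle Tx_n,x_n\rangle+\langle Ev_n,v_n\rangle.$$
The steps with $Tx_n\ne0$ are bounded away from zero, and $\langle Ex_{n+1},x_{n+1}\rangle\le\langle Ev_n,v_n\rangle$. This proves (2.1), so $(E+T)x_n\to0$.

The increments $x_n-x_{n+1}=\gamma_nTx_n+Ev_n$ lie in $\Omega^\perp=\overline{\operatorname{ran}}(E+T)$. The bounded sequence $x_n-P_\Omega x_1$ therefore lies in this subspace and tends weakly to zero. □

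## 3 Main Results

### 3.1 The Threshold for Linear Equations

The equation $Ax=b$ is the case $F_1=0$, $F_2=N_{\{b\}}$ of (SVIP). Here $r_n=Ax_n-b$.

**Theorem 3.1** *Consider (1.1) for equations $Ax=b$ with $b\in\operatorname{ran}A$.*

(1) *If $1\le\varphi<2$, then $\{\gamma_n\}$ is bounded for every such equation and every $x_1$.*

(2) *If $0<\varphi<1$ and $1<q<1/(1-\varphi)$, then $\gamma_n=q^n$ for some such equation and some $x_1$.*

*Proof* Since $r_n\in\operatorname{ran}A$, we have $A^*r_n=0$ only if $r_n=0$, and then the iteration is stationary. For (1) we may thus assume that this never happens. Let $\nu_n$ be the spectral probability measure of $AA^*$ at $\hat r_n=r_n/\|r_n\|$, let $\mu_n$ be its mean, and put $M=\max\operatorname{supp}\nu_1$. Then $\gamma_n=\varphi/\mu_n\ge\varphi/M$, and $d\nu_{n+1}(t)$ is proportional to $(1-\gamma_nt)^2d\nu_n(t)$.

**Claim 1.** The steps are bounded if $\varphi=1$.

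We use the monotonicity of the variance, due to Akaike [15]. Put $\beta_n=\|(AA^*-\mu_n)\hat r_n\|>0$. The vector $\hat r_{n+1}=-(AA^*-\mu_n)\hat r_n/\beta_n$ is orthogonal to $\hat r_n$, so
$$\beta_n=-\langle(AA^*-\mu_{n+1})\hat r_{n+1},\hat r_n\rangle\le\beta_{n+1}.$$
Thus $M\mu_n\ge\beta_n^2\ge\beta_1^2$.

**Claim 2.** The steps are bounded if $\varphi>1$.

Fix $a_0\in(M/\varphi,M)$, and put $c=\varphi a_0/M-1\in(0,1)$ and $h=(\varphi-1)a_0/4$. With $m_n=\gamma_na_0-1\ge c$, the multiplier $|1-\gamma_nt|$ is at least $m_n$ on $[a_0,M]$ and at most $m_n/c$ on $[0,a_0]$. Hence the ratios
$$Q_n(a)=\frac{\nu_n([a,M])}{\nu_n([a_0,M])},\qquad 0\le a\le a_0,$$
are well defined, and $Q_{n+1}(a)\le c^{-2}Q_n(a)$.

If $\mu_n\le a+2h$, then $\mu_n\le\varphi(a+a_0)/2$. The multiplier is then at most $m_n$ on $[a,a_0]$, so $Q_{n+1}(a)\le Q_n(a)$.

If $\mu_n>a+2h$, then $\nu_n([a+h,M])\ge h/M$. Thus $Q_n(a)\le(M/h)Q_n(a')$, where $a'=\min\{a+h,a_0\}$. The two cases give
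$$\sup_nQ_n(a)\le\max\Big\{Q_1(a),\ \frac{M}{c^2h}\sup_nQ_n(a')\Big\}.$$
Since $Q_n(a_0)=1$, finitely many applications show that $Q_n(0)$ is bounded. The claim follows from $\mu_n\ge a_0/Q_n(0)$.

**Claim 3.** Statement (2) holds.

On $\ell^2$, take $Ae_i=q^{-i/2}e_i$ and $b=0$. Put $p_j=\prod_{l>j}(1-q^{-l})$ for $j\ge0$ and $p_j=0$ for $j<0$, so that $p_{j-1}=(1-q^{-j})p_j$. For $z\in(0,1)$, the vectors $x_n=(z^{i/2}p_{i-n})_{i\ge1}$ satisfy
$$x_{n+1}=x_n-q^nA^*Ax_n,\qquad \frac{\|Ax_n\|^2}{\|A^*Ax_n\|^2}=q^n\frac{\Sigma_1}{\Sigma_2},\qquad \Sigma_k:=\sum_{j\ge0}z^jq^{-kj}p_j^2.$$
It suffices to arrange that $\Sigma_2/\Sigma_1=\varphi$. This ratio is continuous in $z$ and tends to $1$ as $z\to0$. Moreover,
$$\frac zq\,\Sigma_1=\sum_{j\ge0}z^jq^{-j}(1-q^{-j})^2p_j^2\le\Sigma_1-\Sigma_2.$$
So the ratio is at most $1-z/q$, which is less than $\varphi$ for $z$ near $1$. The intermediate value theorem finishes the proof. □

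### 3.2 A Condition for Strong Convergence

The next proof is a Cauchy–Schwarz argument in the spirit of Sakai [8].

**Theorem 3.2** *Let $\{x_n\}$ be generated by (1.1), capped or not, for a quadratic problem, with $\varphi\in(0,2)$. Put $\Gamma_n=\sum_{k\le n}(1+\gamma_k)$. If*
$$\sum_n\min\Big\{\frac1n,\frac{1+\gamma_n}{\Gamma_n}\Big\}=\infty, \tag{3.1}$$
*then $x_n\to P_\Omega x_1$ in norm. In particular, this holds if the steps are bounded or nondecreasing.*

*Proof* Put $D_n=\Gamma_n\langle Tx_n,x_n\rangle+n\langle Ex_n,x_n\rangle$. By (2.1), the products of $D_n$ with the terms of (3.1) are summable. Hence $\liminf D_n=0$. By the Cauchy–Schwarz inequality and (2.1), there is a constant $\kappa$ such that
$$|\langle x_1-x_n,x_n\rangle|=\Big|\sum_{k<n}\big(\gamma_k\langle Tx_k,x_n\rangle+\langle Ev_k,x_n\rangle\big)\Big|\le\kappa\sqrt{D_n}.$$
Since $\langle x_1,x_n\rangle\to\|P_\Omega x_1\|^2$, the monotone sequence $\|x_n\|$ tends to $\|P_\Omega x_1\|$. Together with weak convergence, this gives norm convergence. For bounded or nondecreasing steps, the terms of (3.1) are at least a positive multiple of $1/n$. □

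### 3.3 Realizing a Prescribed Trajectory

We now fix part of an orbit in advance and construct $A$ and $F_2$ afterwards. A self-adjoint operator can send each $x_n$ to $\xi_n/\gamma_n$ only if the matrix $\langle\xi_n,x_m\rangle/\gamma_n$ is symmetric; compare the interpolation conditions in [18]. We achieve this symmetry by adjoining a second component to the trajectory.

Call a total order $\prec$ on $\mathbb N=\{1,2,\dots\}$ *admissible* if it satisfies the following conditions.

(C1) Every element has finitely many predecessors.

(C2) $\mathbb N$ is the union of four sets, on each of which $\prec$ agrees with $<$.

This order will rank the iterations by the length of their steps.

**Lemma 3.1** *Let $\varphi\in(1,2)$, let $F$ be positive on a Hilbert space $W$, and let $\{w_n\}\subset W$ be bounded. Put $\eta_n=w_n-(I+F)w_{n+1}$. Suppose that, for some admissible order,*
$$\sum_n\|\eta_n\|^2+\sum_{n\preceq m}|\langle\eta_n,w_m\rangle|<\infty. \tag{3.2}$$
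*Set $\mathscr H_1=W\oplus\ell^2$, $\mathscr H_2=\ell^2$ and $F_1=\lambda^{-1}F\oplus0$. Then, for any positive sequence $\{\beta_n\}$, there are a compact operator $A$, an invertible positive operator $F_2$ and vectors $h_n\in\ell^2$ such that $x_n=(w_n,h_n)$ satisfies (1.1) with $\gamma_n\ge\max\{2^n,\beta_n\}$. Moreover, $r_n$ is a positive multiple of $e_n$.*

*Proof* We use a large number $M\ge1$, depending only on $\varphi$, and then a small number $\varepsilon\in(0,1/40]$. The letter $\kappa$ denotes constants that may depend on $M$ and the data, but not on $\varepsilon$ or on indices.

By (C1), we can choose $0<s_n\le\min\{2^{-n},1/\beta_n\}$ successively along $\prec$ so that
$$s_m/s_n\le\varepsilon\,16^{-n-m}\qquad\text{whenever } n\prec m. \tag{3.3}$$
The steps will be $\gamma_n=1/s_n$. Define upper triangular matrices with unit diagonal by
$$U_{ni}=\prod_{k=n}^{i-1}(1-s_i/s_k)^{-1}\quad(n\le i),\qquad \widetilde U_{ni}=\frac{s_i}{s_n}U_{ni}=U_{ni}-U_{n+1,i}. \tag{3.4}$$
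Each entry of a product or an inverse of such matrices is given by a finite sum. Write $\|X\|_1=\sup_i\sum_n|X_{ni}|$.

**Claim 1.** $|U_{ni}|\le2$, $\;\|U^{-1}\|_1\le6$ and $\|\widetilde U^{-1}\|_1\le5$.

Let $\pi(i)$ be the largest $k<i$ with $k\succ i$, or $0$ if there is none. Put $U^0_{ni}=1$ if $\pi(i)<n\le i$, and $U^0_{ni}=0$ otherwise. By (3.3), the $k$th factor in (3.4) is within $2\varepsilon16^{-i-k}$ of $1$ if $k\prec i$, and within the same distance of $0$ if $k\succ i$. Therefore
$$|U_{ni}-U^0_{ni}|\le\varepsilon16^{-i},\qquad \|U-U^0\|_1\le\varepsilon.$$

Let $\omega(n)$ be the least $k>n$ with $k\succ n$; it exists by (C1). Row $n$ of $U^0$ is the indicator of $\{n,\omega(n),\omega^2(n),\dots\}$. Thus $(I-S)U^0=I$, where $S$ has ones at the positions $(n,\omega(n))$ and zeros elsewhere. If $n<n'$ and $\omega(n)=\omega(n')$, then $n'\prec n$. So (C2) gives $\|S\|_1\le4$, and a Neumann series gives $\|U^{-1}\|_1\le5/(1-5\varepsilon)\le6$.

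Let $\Pi$ have ones at the positions $(\pi(i),i)$ with $\pi(i)\ge1$, and zeros elsewhere. By (3.4),
$$\widetilde U=I-\Pi+\Delta,\qquad \sup_i|\Delta_{ni}|\le2\varepsilon16^{-n},\qquad\|\Delta\|_1\le2\varepsilon. \tag{3.5}$$
We have $\|\Pi\|_1\le1$. Also $\Pi^4=0$, because (C2) excludes five increasing indices that decrease in $\prec$. Hence $\|\widetilde U^{-1}\|_1\le4/(1-8\varepsilon)\le5$.

**Claim 2.** Put $\Theta_{nm}=s_n\langle\eta_n,w_m\rangle-s_m\langle\eta_m,w_n\rangle$. There are numbers $H_{ij}=H_{ji}$, $i\ne j$, such that $\sum_{i\ne j}|H_{ij}|\le\kappa$ and
$$\sum_{i\ne j}U_{ni}U_{mj}(s_i-s_j)H_{ij}=-\Theta_{nm}\qquad\text{for all } n,m. \tag{3.6}$$

By (3.2) and (3.3), $\sum_{n\prec m}|\Theta_{nm}|/s_n\le\kappa$. Put $L=U^{-1}$ and
$$\Theta'_{ij}=(L\Theta L^{\mathsf T})_{ij}=\sum_{n\prec m}\Theta_{nm}(L_{in}L_{jm}-L_{im}L_{jn}),\qquad H_{ij}=-\frac{\Theta'_{ij}}{s_i-s_j}.$$
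The matrix $\Theta'$ is antisymmetric, so $H_{ij}=H_{ji}$. We have $L_{in}s_n=s_i(\widetilde U^{-1})_{in}$, and $|s_i-s_j|\ge\frac12\max\{s_i,s_j\}$ for $i\ne j$. Consequently
$$\sum_{i\ne j}|H_{ij}|\le4\,\|\widetilde U^{-1}\|_1\|L\|_1\sum_{n\prec m}\frac{|\Theta_{nm}|}{s_n}\le\kappa.$$
Equation (3.6) says that $U\Theta'U^{\mathsf T}=\Theta$. The sums can be rearranged because $U$ has bounded entries, $\|L\|_1<\infty$, and $\Theta$ is absolutely summable.

**Claim 3.** There are $h_n\in\ell^2$ such that $x_n=(w_n,h_n)$ and $\xi_n=(\eta_n,h_n-h_{n+1})$ satisfy
$$s_n\langle\xi_n,x_m\rangle=s_m\langle\xi_m,x_n\rangle, \tag{3.7}$$
$$\|x_n\|\le\kappa,\qquad\|\xi_n\|\ge2^{-n},\qquad\Big|\frac{\langle\xi_n,x_n\rangle}{\|\xi_n\|^2}-1\Big|\le\frac{\varphi-1}{8}. \tag{3.8}$$

Define the sequences
$$b_i=4^{-i}+\|\eta_i\|^2+|\langle\eta_i,w_i\rangle|+\sum_{j\ne i}|H_{ij}|,\qquad a=\sum_{k=0}^3M^{k+1}\Pi^kb.$$
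Then $\sum_ia_i\le\kappa$. Since $\Pi^4=0$,
$$b_n+\sum_{\pi(i)=n}a_i=\frac{a_n}{M}. \tag{3.9}$$
Set $H_{ii}=a_i$. The matrix $H$ is symmetric, absolutely summable and diagonally dominant, so it defines a positive operator on $\ell^2$. Put $c_i=H^{1/2}e_i$. For bounded scalar sequences $u,u'$, the series $\sum u_ic_i$ converges in norm, and $\langle\sum u_ic_i,\sum u'_jc_j\rangle=\sum u_iu'_jH_{ij}$.

Define $h_n=\sum_iU_{ni}c_i$. Then $\|h_n\|\le\kappa$, and (3.4) gives
$$s_n\langle h_n-h_{n+1},h_m\rangle=\sum_{i,j}s_iU_{ni}U_{mj}H_{ij}.$$
Subtracting the same identity with $n$ and $m$ interchanged, and using (3.6), we obtain (3.7).

By (3.5),
$$h_n-h_{n+1}=c_n-\sum_{\pi(i)=n}c_i+\zeta_n,\qquad\|\zeta_n\|\le\kappa\varepsilon16^{-n}.$$
Using (3.9), $|U_{nj}|\le2$ and $\sum_j|H_{ij}|\le2a_i$, we find that $\|c_n\|^2=a_n$ and
$$|\langle c_n,h_n\rangle-a_n|\le\frac{2a_n}M,\qquad\Big\|\sum_{\pi(i)=n}c_i\Big\|^2\le\frac{2a_n}M,\qquad\sum_{\pi(i)=n}|\langle c_i,h_n\rangle|\le\frac{4a_n}M.$$
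The quantities $\|\eta_n\|^2$ and $|\langle\eta_n,w_n\rangle|$ are at most $a_n/M$. So are $\|\zeta_n\|^2$ and $|\langle\zeta_n,h_n\rangle|$ once $\varepsilon$ is small, because $a_n/M\ge4^{-n}$. Hence both $\|\xi_n\|^2$ and $\langle\xi_n,x_n\rangle$ equal $a_n(1+O(M^{-1/2}))$, with absolute implied constants. For large $M$, this proves (3.8).

**Claim 4.** The sequence $\{x_n\}$ is an orbit of (1.1) for suitable $A$ and $F_2$.

Put
$$\rho_n=\sqrt{s_n/\varphi}\,\|\xi_n\|,\qquad Ax=\sum_n\frac{s_n\langle\xi_n,x\rangle}{\rho_n}e_n,\qquad B_{nm}=\frac{s_n\langle\xi_n,x_m\rangle}{\rho_n\rho_m}.$$
Since $\|s_n\xi_n/\rho_n\|^2=\varphi s_n$ is summable, $A$ is a Hilbert–Schmidt operator. The matrix $B$ is symmetric by (3.7), and $|B_{nn}-\varphi|\le(\varphi-1)/4$ by (3.8). For $n\prec m$, (3.3) and (3.8) give
$$|B_{nm}|=|B_{mn}|\le\varphi\sqrt{s_m/s_n}\,\frac{\|x_n\|}{\|\xi_n\|}\le\kappa\sqrt\varepsilon\,2^{-n-m}.$$
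Thus $\|B-\varphi I\|\le(\varphi-1)/2$ for small $\varepsilon$, and so $B-I\ge\frac{\varphi-1}2I$.

Set $F_2=\lambda^{-1}(B-I)^{-1}$. This operator is positive and invertible, and $I-J_{\lambda F_2}=B^{-1}$. By construction, $Ax_n=\rho_nBe_n$. Therefore
$$r_n=\rho_ne_n,\qquad A^*r_n=s_n\xi_n,\qquad\gamma_n=\frac{\varphi\rho_n^2}{s_n^2\|\xi_n\|^2}=\frac1{s_n}.$$
Finally, $J_{\lambda F_1}(x_n-\xi_n)=\big((I+F)^{-1}(w_n-\eta_n),\,h_{n+1}\big)=x_{n+1}$. □

### 3.4 Failure of Strong Convergence

It remains to find a divergent trajectory that satisfies (3.2). We borrow two devices. The first is to follow quarter circles through an orthonormal sequence [10,12–14]. The second is to obtain nested subspaces by small displacements in auxiliary directions [12–14].

**Lemma 3.2** *There are a separable Hilbert space $W$, a positive operator $F$, a bounded sequence $\{w_n\}$ and an admissible order such that (3.2) holds and $\{w_n\}$ does not converge in norm.*

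*Proof* Let $W$ have the orthonormal basis $\{d_k\}_{k\ge1}\cup\{z_j\}_{j\ge2}$. For $k\ge1$, put $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $\theta_k=\pi/2^{k+1}$, and let $I_0=\emptyset$. Set $y_1=d_1$ and
$$y_j=\cos\big((j-2^k+1)\theta_k\big)\,d_k+\sin\big((j-2^k+1)\theta_k\big)\,d_{k+1}\qquad(j\in I_k).$$
Then $y_{j-1}=\cos\theta_k\,y_j+\sin\theta_k\,v_j$ for a unit vector $v_j\perp y_j$ in $\operatorname{span}\{d_k,d_{k+1}\}$. Put
$$c=\prod_{k\ge1}(\cos\theta_k)^{2^k}>0,\qquad\delta=c/24,\qquad\delta_j=2^{-j}\delta.$$
For $j\in I_k$, let $\mathcal N(j)=I_{k-1}\cup I_k\cup I_{k+1}$. Note that $\langle v_i,y_j\rangle=0$ if $i=j$ or $i\notin\mathcal N(j)$.

We call the indices $j\ge2$ *levels*. List them in the order $I_2,I_1,I_4,I_3,\dots$, increasingly within each block, and write $i\lhd j$ if $i$ comes before $j$. Choose $K_i>0$ so large that $\sum_{i\in\mathcal N(j)}K_i^{-2}\le\delta_j^2$ for all $j$. Then choose $\alpha_i>0$ such that, for all $i,j,k$,
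$$\alpha_i(1+K_i^2)\le2^{-i},\qquad\sum_{i\in I_{k-1}\cup I_k}\alpha_i\le\delta^216^{-k},\qquad\sum_{i\in\mathcal N(j),\ i\lhd j}\alpha_i\le\delta_j^4\alpha_j. \tag{3.10}$$
To see that this is possible, note that each index occurs in finitely many conditions. In the last sum, either $i<j$ lie in the same block, or $i$ lies in an even block and $j$ in an odd one. We may therefore treat the odd blocks first and the even blocks afterwards, working downwards within each block.

Define the positive operator $F$ and the nested subspaces $V_j$ by
$$F=\sum_i\alpha_i\langle\cdot,q_i\rangle q_i,\qquad q_i=v_i-K_iz_i,\qquad V_j=\{z_i:i\unlhd j\}^\perp.$$
Let $R_j$ be the operator of Lemma 2.1 for $V_j$, and put $t_j=\lceil\delta_j^{-2}\alpha_j^{-1}\rceil\le2\delta_j^{-2}\alpha_j^{-1}$.

**Claim 1.** $\|R_j^{t_j}y_{j-1}-\cos\theta_k\,y_j\|\le4\delta_j$ for $j\in I_k$, and $\|R_jd_k-d_k\|\le4^{-k}\delta$ for all $j,k$.

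The vector $\hat y=y_j+\sum_{i\rhd j}K_i^{-1}\langle v_i,y_j\rangle z_i$ lies in $V_j$, and $\|\hat y-y_j\|\le\delta_j$. We have $\langle q_i,\hat y\rangle=0$ for $i\unrhd j$, and $\langle q_i,\hat y\rangle=\langle v_i,y_j\rangle$ for $i\lhd j$. So $\langle F\hat y,\hat y\rangle\le\delta_j^4\alpha_j$ by (3.10). Lemma 2.1(2) and $\|I-R_j^{t_j}\|\le1$ give
$$\|R_j^{t_j}y_j-y_j\|\le(1+\sqrt2)\delta_j.$$
On $V_j$ we have $\langle Fv,v\rangle\ge\alpha_j\langle v_j,v\rangle^2$. By Lemma 2.1(3), $|\langle v_j,R_j^{t_j}w\rangle|\le\delta_j\|w\|$ for all $w$, that is, $\|R_j^{t_j}v_j\|\le\delta_j$. This proves the first estimate. The second follows from Lemma 2.1(2) and the middle condition in (3.10).

We now define the trajectory. Start from $w_1=d_1$. For $k=1,3,5,\dots$ in turn, run twice through the levels $I_{k+1},I_k$ in the order $\lhd$:

- In the first run, apply $R_j$ once if $j\in I_{k+1}$, and $t_j$ times if $j\in I_k$.
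- In the second run, apply $R_j$ exactly $t_j$ times if $j\in I_{k+1}$, and once if $j\in I_k$.

Write the resulting steps as $w_{n+1}=R_{\ell(n)}w_n$. Each level is visited twice, once for $t_j$ steps and once for a single step. Clearly $\|w_n\|\le1$.

**Claim 2.** $\{w_n\}$ does not converge in norm.

The long visits occur in the order $j=2,3,4,\dots$. By Claim 1, they follow the path $y_1,y_2,\dots$ up to the cosine factors. The single steps occur when this path is at some $d_k$ with $k$ odd, and there are at most $2^{k+2}$ of them for each such $k$. All $R_j$ are nonexpansive, so the accumulated error is at most
$$\sum_{j\ge2}4\delta_j+\sum_{k\ge1}2^{k+2}4^{-k}\delta=6\delta=c/4.$$
Thus, for every $k$, some $w_n$ lies within $c/4$ of $c_kd_k$, where $c_k\in[c,1]$. These points have mutual distances at least $(\sqrt2-\frac12)c$.

**Claim 3.** Condition (3.2) holds for an admissible order.

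Call the first step of a visit an *opening* step. Order the steps by their levels, using $\lhd$. Within one level, place the two opening steps first, and break all remaining ties by time. This order $\prec$ satisfies (C1). To verify (C2), classify the steps according to whether they belong to a first or a second visit, and whether they are opening steps. In each of these four classes, $\prec$ agrees with the order of time.

By Lemma 2.1(1), both $\|w_n-w_{n+1}\|^2$ and $\langle Fw_{n+1},w_{n+1}\rangle$ are summable. Since $\|Fw\|^2\le\|F\|\langle Fw,w\rangle$, so is $\|\eta_n\|^2$. The same lemma gives $\eta_n\in V_{\ell(n)}^\perp$.

Let $n\preceq m$. Then $w_{m+1}\in V_{\ell(m)}\subset V_{\ell(n)}$, whence
$$|\langle\eta_n,w_m\rangle|\le\|\eta_n\|\,\|w_m-w_{m+1}\|. \tag{3.11}$$
The left side vanishes if $m\ge2$ and $\ell(m-1)\unrhd\ell(n)$. The level advances by at most one place in the list at each step. So in the remaining cases $\ell(m)=\ell(n)$ and $m$ is an opening step. As $n\preceq m$, the step $n$ is then an opening step too. Hence each index occurs at most twice as $n$, and at most twice as $m$, among the nonzero terms. Summing (3.11) proves (3.2). □

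**Theorem 3.3** *Let $\varphi\in(1,2)$ and $\lambda>0$, and let $\{\beta_n\}$ be any positive sequence. There are separable Hilbert spaces, a compact operator $A$, positive operators $F_1,F_2$ and a point $x_1$ such that $F_2$ is invertible, $\Omega=\{0\}$, and (1.1) satisfies*
$$\gamma_n\ge\beta_n\ \text{ for all } n,\qquad x_n\rightharpoonup0,\qquad\inf_n\|x_n\|>0.$$

*Proof* Apply Lemma 3.1 to the data of Lemma 3.2. The resulting orbit does not converge in norm, because its first component does not.

Here $\Omega=\ker F_1\cap\ker A$. The subspace $\Omega^\perp$ is invariant under $F_1$ and contains the range of $A^*$. Restrict $F_1$ and $A$ to $\Omega^\perp$. The restricted problem has the unique solution $0$, and $x_n-P_\Omega x_1$ is one of its orbits, with the same residuals and steps. By Lemma 2.2, this orbit tends weakly to $0$ and its norms are nonincreasing. Since it does not converge in norm, their limit is positive. □

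**Remark 3.1** On this same problem, every fixed step in $(0,2/\|A\|^2)$ gives norm convergence from every starting point [5]. By Theorem 3.2, so does the self-adaptive rule with any finite cap. Choosing a cap requires no knowledge of $\|A\|$.

## 4 Applications

### 4.1 Application to Split Feasibility Problems

For $F_1=N_C$ and $F_2=N_Q$, (SVIP) asks for $x^*\in C$ with $Ax^*\in Q$, and (1.1) is the method of [3]. The boundedness in Theorem 3.1(1) can be lost by adding one linear constraint.

**Corollary 4.1** *Let $\varphi\in(1,2)$, and let $\{\beta_n\}$ be a positive sequence. There is a split feasibility problem with a compact operator, $Q=\{0\}$ and $C$ a closed hyperplane through the origin, on which some orbit of (1.1) satisfies $\gamma_n\ge\beta_n$ for all $n$.*

*Proof* Apply Lemma 3.1 with $W=\{0\}$ and the usual order, and keep the notation of its proof. The vector $u$ with coordinates $u_n=\sqrt{\varphi s_n(B_{nn}-1)}$ lies in $\ell^2$. On $\mathscr H_1\oplus\mathbb R$, put
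$$\widetilde A(x,t)=B^{-1/2}(Ax+tu),\qquad C=\mathscr H_1\oplus\{0\}.$$
Then $\|\widetilde A(x_n,0)\|^2=B_{nn}\rho_n^2$. Also $\widetilde A^*\widetilde A(x_n,0)=(s_n\xi_n,u_n\rho_n)$, whose squared norm is $\varphi s_nB_{nn}\rho_n^2$. The step at $(x_n,0)$ is therefore $1/s_n$, and the next iterate is $(x_n-\xi_n,0)=(x_{n+1},0)$. □

The next example includes anchoring and inertia. It shows that [4, Lemma 3.4] fails in its original setting.

**Example 4.1** For $F_1=0$, $F_2=N_Q$ and constant $\varphi\in(0,2)$, Algorithm 3.3 of [4] reads
$$u_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\sigma_n-\tau_n)u_n+\tau_n(u_n-\gamma_nA^*r_n),$$
with $r_n$ and $\gamma_n$ computed at $u_n$. Its parameters satisfy $\vartheta_n>0$, $\sigma_n\in(0,1)$, $0<\tau_n<1-\sigma_n$, $\sum\sigma_n=\infty$ and $\|u_n-x_n\|=o(\sigma_n)$. On $\ell^2$, take
$$Ae_k=e_k/k,\qquad Q=\{y:|y(k)|\le4^{-k}/k\ \text{ for all } k\},\qquad x_0=x_1=(2^{-k})_{k\ge1}.$$
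We show that $\limsup\gamma_n=\infty$.

Since $0\in Q$, we have $\langle r_n,Au_n\rangle\ge\|r_n\|^2$, and so $\|u_n-\gamma_nA^*r_n\|\le\|u_n\|$. Thus $\|x_{n+1}\|\le(1-\sigma_n)\|x_n\|+o(\sigma_n)$, which gives $x_n\to0$ and $u_n\to0$. For each $K$, the first $K$ coordinates of $r_n$ therefore vanish for all large $n$. For such $n$, either $r_n=0$ or $\gamma_n\ge\varphi K^2$.

It remains to exclude two consecutive zero residuals. Since $|(A^*r_n)(k)|\le|u_n(k)|/k^2$, induction shows that the limits $\alpha_n=\lim_k2^kx_n(k)$ exist and satisfy
$$\alpha_{n+1}=(1-\sigma_n)\lim_k2^ku_n(k)=(1-\sigma_n)\big[(1+\vartheta_n)\alpha_n-\vartheta_n\alpha_{n-1}\big].$$
If $r_n=0$, then $|u_n(k)|\le4^{-k}$ for all $k$, so $\alpha_{n+1}=0$. Two consecutive zeros would propagate backwards through the recurrence and contradict $\alpha_1=1$.

**Remark 4.1** This example does not contradict the convergence theorems of [4]. The proof of [4, Theorem 3.4] needs $\gamma_n\|A^*r_n\|\to0$ along a subsequence on which $\gamma_n\|r_n\|^2\to0$. For constant $\varphi$, this follows from $\gamma_n^2\|A^*r_n\|^2=\varphi\gamma_n\|r_n\|^2$, without any upper bound on the steps.

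### 4.2 Application to Split Minimization Problems

The split minimization problem asks for $x^*\in\operatorname{argmin}f$ with $Ax^*\in\operatorname{argmin}g$. Iteration (1.1) becomes
$$x_{n+1}=\operatorname{prox}_{\lambda f}\big(x_n-\gamma_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n\big). \tag{4.1}$$

**Corollary 4.2** *Consider split minimization problems in which $f$ and $g$ are continuous nonnegative quadratic forms.*

(1) *For every $\varphi\in(0,2)$, the capped version of (4.1) converges in norm to the solution nearest to $x_1$.*

(2) *For every $\varphi\in(1,2)$, there is such a problem, with $g$ strongly convex and a unique solution, on which the uncapped iteration has an orbit that does not converge in norm.*

*Proof* Such functions have the form $f(x)=\frac12\langle F_1x,x\rangle$ and $g(y)=\frac12\langle F_2y,y\rangle$ with $F_1,F_2$ positive. Their proximal mappings are the resolvents of $F_1$ and $F_2$. Apply Theorems 3.2 and 3.3. □

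## 5 The Conclusion

Boundedness of the self-adaptive steps is a real hypothesis. For the basic iteration (1.1), it holds on all consistent linear equations exactly when $\varphi\ge1$, and it guarantees strong convergence on quadratic problems. For $\varphi\in(1,2)$, unbounded steps can destroy strong convergence for continuous convex quadratic functions, and any finite cap restores it.

Our counterexample uses a specially chosen starting point and no inertia. We have not determined whether a quadratic counterexample exists for $\varphi\le1$, or whether strong convergence can fail on an open set of starting points.
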